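# Raising a Flag: A Short Proof That Agents Can Learn When to Take Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a repeated game in which agents with private utilities may follow a mediator or learn on their own. Hines and Larson gave an algorithm that, with probability one, misjudges the mediator only finitely often. Play converges to the advice if it is a correlated equilibrium, and otherwise the agents lose nothing in the long run. We prove this result in a few lines by simplifying the algorithm. An agent who objects to the advice repeats its least likely action during tests, and learning is paused instead of restarted. The proof uses one union bound and one count of rounds. It gives finite-time bounds and applies to every learning algorithm. We also shorten the proof for the original algorithm.

## 1 Introduction

A mediator can help agents coordinate by suggesting an action to each of them. The suggestions are self-enforcing when they form a correlated equilibrium [1]. If utilities are private, however, an agent can check only its own incentives. It must learn from the play whether the others are also content.

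Hines and Larson [10] solve this problem with repeated hypothesis tests. In their algorithm, an agent who objects plays a randomly chosen mixed strategy, and the others try to detect it with Pearson's $\chi^2$ test. That strategy can be arbitrarily close to the advice, so their analysis needs power calculations, shrinking sensitivity parameters, and the measure of the set of strategies that are hard to detect. Their agents also restart learning after every test. This calls for an assumption on the learning algorithms and a technical lemma about restarts.

Both difficulties can be avoided. We let an objecting agent play a fixed action that the mediator suggests at most half of the time, so that testing amounts to watching for an unbroken run. We also let learning resume where it stopped, so that the rounds between tests form a single run of the learning algorithms. The model and the conclusions are those of [10]. For readers interested in the $\chi^2$ algorithm itself, the Appendix proves the three theorems of [10] for that algorithm without the technical lemma.

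The alternation of tests with long free periods is taken from [10]. Using actions as messages is a familiar idea in work on uncoupled learning and its communication complexity [3, 8, 9]. Tests that err only finitely often were studied by Cover [4] and by Dembo and Peres [5]. Foster and Young [6] use hypothesis testing to learn Nash equilibria. Babichenko, Barman and Peretz [2] and Gauthier, Bach and Jordan [7] test whether observed play is an equilibrium. Their tests use the players' payoffs and a positive margin of violation, and neither is available here.

## 2 Background

This section fixes the model, which is that of [10].

A *stage game* has agents $1,\dots,n$, finite action sets $A_i$, and utilities $u_i:A\to\mathbb R$, where $A=A_1\times\dots\times A_n$. The set $A$ is public, while no agent knows another's utility function. Let $U_i=\max u_i-\min u_i$. The game is repeated forever, and everyone observes the joint action $a^t$ of round $t$.

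The mediator $\mathcal M$ announces a *correlated strategy* $\sigma^{\mathcal M}$, that is, a distribution on $A$. In each round it draws $s^t$ from $\sigma^{\mathcal M}$, independently of the past, and privately sends the *signal* $s_i^t$ to agent $i$.

**Definition 1.** *Agent $i$ is* satisfied *if, for all $s_i,a_i'\in A_i$,*

$$\sum_{s_{-i}}\sigma^{\mathcal M}(s_i,s_{-i})\,\big[u_i(s_i,s_{-i})-u_i(a_i',s_{-i})\big]\ge 0. \tag{1}$$

*Otherwise it is* dissatisfied. *The strategy $\sigma^{\mathcal M}$ is a* correlated equilibrium *if every agent is satisfied.*

Each agent can check Equation 1 for itself. An agent with only one action is always satisfied.

Agent $i$ also has a *learning algorithm* $L_i$, which maps each finite history of joint actions to a distribution on $A_i$. We write $L=(L_1,\dots,L_n)$.

Let $\sigma^t$ be the correlated strategy actually used in round $t$, that is, the distribution of $a^t$ given the past. When the agents use a joint algorithm $X$, the expected average utility of agent $i$ is

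$$V_i^t(X)=\frac1t\,\mathbb E\sum_{\tau=1}^t u_i(a^\tau).$$

In [10] this quantity is written $u_i(\theta_A^{exp(t)}(X)/t)$.

## 3 Setup

The agents run *tests*, after each of which they accept or reject the advice. A test is *correct* if $\sigma^{\mathcal M}$ is a correlated equilibrium and all agents accept, or if it is not and all agents reject. The main result of [10] is that an algorithm $\Lambda$, run by every agent, can make only finitely many incorrect tests and meet the following goals, all with probability one.

**First goal:** When $\sigma^{\mathcal M}$ is a correlated equilibrium, $\sigma^t\to\sigma^{\mathcal M}$.

**Second goal:** When it is not, $\lim\,[V_i^t(\Lambda)-V_i^t(L)]\ge0$ for every $i$.

The algorithm of [10] also gives the mediator the benefit of the doubt. A satisfied agent follows its signals throughout every test, and it ignores them only after a rejection. We keep this property. Without it, the agents could simply spend the first round announcing, through their actions, who is satisfied. With it, good advice is followed from the first round onward unless a test errs.

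## 4 The Initial Algorithm

We begin with a single test. For each agent $i$ with at least two actions, its *flag* is the action that $\mathcal M$ is least likely to suggest to it. Ties are broken by a fixed order on $A_i$. The flag is suggested with some probability $q_i\le1/2$. Since $\sigma^{\mathcal M}$ is public, everyone knows every flag.

**Play.** In a test round, a satisfied agent follows its signal and a dissatisfied agent plays its flag.

**Verdict.** Reject if some agent has played its flag in every test round so far. Otherwise accept.

The verdict depends only on public information, so the agents always agree.

**Lemma 1.** *Consider the verdict after $m$ test rounds, held at times fixed in advance. If $\sigma^{\mathcal M}$ is not a correlated equilibrium, the agents reject. If it is, they reject with probability at most $n2^{-m}$.*

*Proof.* In the first case some agent is dissatisfied, and it plays its flag in every test round. In the second case all agents follow their signals in test rounds. Agent $i$ then plays its flag in all $m$ of them with probability $q_i^m\le 2^{-m}$. Sum over the agents with flags. □

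Thus $\lceil\log_2(n/p)\rceil$ rounds suffice for an error probability of at most $p$, whatever the utilities and the numbers of actions.

### 4.1 Examples

We use the game and the two correlated strategies from [10, Section 4.1]. Probabilities are listed row by row.

| | $a_{2,1}$ | $a_{2,2}$ |
|---|---|---|
| $a_{1,1}$ | 0, 1 | 2, 5 |
| $a_{1,2}$ | 5, 2 | 1, 0 |

**Example 1:** The strategy $\sigma^{\mathcal M}=(1,5,2,10)/18$ is a correlated equilibrium. The flags are $a_{1,1}$ and $a_{2,1}$, with $q_1=1/3$ and $q_2=1/6$. A test of three rounds errs with probability at most $3^{-3}+6^{-3}=1/24$. The test in [10] uses 2100 rounds for an error probability of $1/10$.

**Example 2:** Under $\sigma^{\mathcal M}=(2,10,1,5)/18$, Agent 2 is dissatisfied. When told to play $a_{2,1}$, it expects $4/3$ from obeying and $10/3$ from switching. It plays its flag throughout the test, and both agents reject. Here the flag is $a_{2,1}$ itself: a flag is a message and need not be a best response.

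## 5 Repeated Testing

A single test may reject good advice, so we repeat it. Divide the rounds in advance into consecutive, finite, nonempty blocks $R_1,F_1,R_2,F_2,\dots$. The $R_j$ are the tests and the $F_j$ are the *free periods*. Under $\Lambda$, agent $i$ acts as follows.

1. During $R_j$, it plays as in Section 4. It then computes the verdict from all the rounds of $R_1,\dots,R_j$.
2. If it accepts, it follows its signals during $F_j$.
3. If it rejects, it uses $L_i$ during $F_j$, applied to the history *with all test rounds deleted*.

We first show that errors come to an end.

**Theorem 1.** *With probability one, only finitely many tests are incorrect. The probability that any test is incorrect is at most $n2^{-|R_1|}$.*

*Proof.* If $\sigma^{\mathcal M}$ is not a correlated equilibrium, every test is correct by Lemma 1. Otherwise, let $E_j$ be the event that test $j$ rejects. A broken run of flags stays broken, so $E_1\supseteq E_2\supseteq\cdots$. By Lemma 1,

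$$\Pr(E_j)\le n2^{-(|R_1|+\dots+|R_j|)}\to0.$$

Infinitely many errors occur only on $\bigcap_jE_j$, which has probability zero. Some error occurs only on $E_1$. □

The first goal follows, with equality after finitely many rounds.

**Theorem 2.** *If $\sigma^{\mathcal M}$ is a correlated equilibrium, then with probability one $\sigma^t=\sigma^{\mathcal M}$ for all sufficiently large $t$.*

*Proof.* All agents follow their signals in every test. By Theorem 1, with probability one they also do so in all but finitely many free periods. □

For the second goal, let $m(t)$ be the number of test rounds among the first $t$ rounds.

**Theorem 3.** *If $\sigma^{\mathcal M}$ is not a correlated equilibrium, then for every $L$, $i$ and $t$,*

$$\big|V_i^t(\Lambda)-V_i^t(L)\big|\le U_i\,\frac{m(t)}{t}. \tag{2}$$

*In particular, the difference tends to zero along any sequence of times on which $m(t)/t\to0$.*

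*Proof.* By Lemma 1, every test rejects. Let $b^1,b^2,\dots$ be the joint actions in the free rounds, in order. By rule 3, $b^k$ is drawn according to $L(b^1,\dots,b^{k-1})$, so this sequence is an uninterrupted run of $L$. The first $t$ joint actions under $\Lambda$ consist of $b^1,\dots,b^{t-m(t)}$ and $m(t)$ others. Cancelling the common terms gives

$$\Big|\sum_{\tau=1}^t u_i(a^\tau)-\sum_{k=1}^t u_i(b^k)\Big|\le U_i\,m(t). \tag{3}$$

Take expectations and divide by $t$. □

Equation 3 holds on every play, so the comparison covers realized utilities as well as expected ones.

Hines and Larson take limits along the times at which tests begin, and their Equation 22 says that $m(t)/t\to0$ along those times. Theorems 1–3 therefore give the conclusions of their Theorems 1–3 for every schedule they allow. For a schedule such as $|R_j|=1$ and $|F_j|=2^j$, the limit holds along all times, and the bound in Equation 2 is $O((\log t)/t)$. We have not used their assumptions that the tests grow in length and that the learning algorithms are flexible.

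## 6 Conclusion

We have given a short proof that agents with private utilities can settle on a mediator's advice when it is a correlated equilibrium, at no long-run cost when it is not. The flag reduces verification to bounding the probability of a run. Pausing reduces the comparison of utilities to counting test rounds.

Our theorems, like those of [10], assume that every agent runs the algorithm. Pearson's test can also detect some deviations by agents who do not, and the flag test is not designed for that. It would be interesting to find an equally simple procedure in which the agents have an incentive to object truthfully.

## A Proof for the Original Algorithm

Nothing above depends on this appendix. Let $\Lambda^\chi$ be the algorithm of [10]. It differs from $\Lambda$ in three ways.

**Fall-back strategies.** Each dissatisfied agent draws a mixed strategy $\gamma_i$ once, uniformly at random. It plays $\gamma_i$ in all tests and always rejects. Given these draws, the joint actions in test rounds are independent with a common distribution $\tilde\sigma$.

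**Tests.** A satisfied agent rejects after $R_j$ if Pearson's statistic for $R_j$ reaches its critical value, or if play in $R_j$ leaves the support $S$ of $\sigma^{\mathcal M}$. The parameters satisfy $\sum_jp_j<\infty$, $\delta_j\to0$ and $|R_j|/j\to\infty$. Critical values and sample sizes are chosen so that test $j$ errs with probability at most $p_j$ in each of these cases:

- (a) All agents are satisfied.
- (b) The fall-back strategies have full support, $\tilde\sigma(S)=1$, and $\sum_{a\in S}(\tilde\sigma(a)-\sigma^{\mathcal M}(a))^2/\sigma^{\mathcal M}(a)\ge\delta_j$.

In case (b), the bound in Equation 13 of [10] is zero, so Equation 14 there sets the Type 2 error rate to at most $p_j$. As in [10], we treat these prescribed error rates as exact.

**Learning.** Each $L_i$ is assumed to be *flexible*, meaning that it forgets the past at the start of every free period. After rejecting, agent $i$ uses $L_i$ for the next free period.

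**Theorem 4.** *Under $\Lambda^\chi$, with probability one only finitely many tests are incorrect. If $\sigma^{\mathcal M}$ is a correlated equilibrium, then with probability one $\sigma^t=\sigma^{\mathcal M}$ for all large $t$. If it is not, then $V_i^t(\Lambda^\chi)-V_i^t(L)\to0$ along any sequence of times on which $m(t)/t\to0$.*

*Proof.* For the first claim we follow [10] and use the Borel–Cantelli lemma: if a sequence of events has summable probabilities, then almost surely only finitely many of them occur.

If all agents are satisfied, the error probabilities are summable by (a). Otherwise, condition on the fall-back strategies. Almost surely each has full support and differs from the corresponding marginal of $\sigma^{\mathcal M}$, so $\tilde\sigma\ne\sigma^{\mathcal M}$. If $\tilde\sigma(S)=1$, then (b) applies for all large $j$. If $\tilde\sigma(S)<1$, then test $j$ errs with probability at most $\tilde\sigma(S)^{|R_j|}$. Both bounds are summable, which proves the first claim. The second follows as in Theorem 2.

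For the third claim, let $e_j$ be the probability that test $j$ is incorrect. By the first claim and bounded convergence, $e_j\to0$. Given that test $j$ is correct, all agents use $L$ in $F_j$. By flexibility, play in $F_j$ then has the same distribution as when $L$ is used for the whole game. Hence the expected utilities under $\Lambda^\chi$ and $L$ differ by at most $U_ie_j$ in each round of $F_j$, and by at most $U_i$ in each test round. Therefore

$$\big|V_i^t(\Lambda^\chi)-V_i^t(L)\big|\le U_i\,\frac{m(t)}t+\frac{U_i}{t}\sum_j e_j\,\big|F_j\cap\{1,\dots,t\}\big|.$$

The last term is a Cesàro average of a sequence tending to zero, so it tends to zero. The same argument applies conditionally on almost every draw of the fall-back strategies. □

**Remark.** In Theorem 4 the benchmark $L$ is flexible, as in Definition 3 of [10], so it too restarts at each free period. Against a benchmark that never restarts, restarting can do lasting harm.

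To see this, take one agent with actions $0$ and $1$ and utility $u(a)=a$. Let $\sigma^{\mathcal M}$ be uniform, so that the agent is dissatisfied. Let $t_j$ be the last round of $F_j$, and suppose that $j$, $m(t_j)$ and $\max_{h\le j}|F_h|$ are all $o(t_j)$. Choose $j_1<j_2<\cdots$ so that $T_k=t_{j_k}$ satisfies $j_kT_{k-1}=o(T_k)$. Let $L$ play $1$ at its $r$th step exactly when $T_k/2<r\le T_k$ for some $k$.

By time $T_k$, an uninterrupted run earns at least $T_k/2$. For large $k$, each of the $j_k$ restarted runs lasts at most $T_k/2$ steps, and so earns at most $T_{k-1}$. Together with the tests, these runs earn $o(T_k)$. The pausing rule of Section 5 avoids this loss, since Theorem 3 holds for every $L$.
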